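# The exact worst case for spectral clustering in dependent community Hawkes process models of temporal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Timestamped interaction data are often clustered through the leading eigenvectors of the matrix of event counts. In the dependent community Hawkes (DCH) models of Zhao, Soliman, Xu and Paul (2025), events trigger other events, so the entries of this matrix are dependent through an unknown $n^2\times n^2$ excitation matrix.

We determine the exact worst-case cost of this dependence for balanced symmetric communities, in terms of one explicit signal strength $\theta$. For $\theta>1$ and every admissible excitation matrix, the leading eigenvector has asymptotic squared overlap at least $1-\theta^{-2}$ with the communities. Equality holds in a model whose node pairs are independent. The result needs $\omega(\log^6 n)$ events per node, and a regularized version needs only a diverging number. For two communities, $\theta=1$ is the exact minimax detection threshold, even among estimators that use all timestamps. The proof rests on a new comparison principle for random matrices. Among all Gaussian noises whose covariance is dominated by that of white noise, white noise is least favorable for principal component analysis of a generic spike, at every signal strength.

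## 1. Introduction

Emails, financial transactions and disputes between states are recorded as lists of events, each with a sender, a receiver and a time. Such events come in cascades. A message prompts a reply, the reply is forwarded, and a colleague of the first sender follows up. An analyst looking for communities usually begins by counting the events on each node pair and computing eigenvectors of the resulting matrix. A single cascade then contributes to many entries at once.

Zhao et al. (2025) introduced the DCH models to ask how this dependence affects spectral clustering. In these models the $n^2$ node pairs form one multivariate Hawkes process. Excitation stays within a block pair and its reciprocal, and the node pairs there send and receive equal total excitation. The pattern of excitation is otherwise free.

Suppose there are $K$ communities of equal size, observed for time $T$. Let the event rate of a node pair be $v_1$ within a community and $v_2<v_1$ between communities. Suppose each event directly triggers at most $\gamma<1$ others on average. Define

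$$
\theta_n^2=\frac{2nT(1-\gamma)^2(v_1-v_2)^2}{K^2v_1}. \tag{1}
$$

For their symmetric model with total excitation $\gamma$ in every block pair, Zhao et al. bound the misclustering rate by a multiple of $\theta_n^{-2}(1-\gamma)^{-3}\log n\log T$. The failure probability includes a term $\kappa(n)T^{-1/6}$ with $\kappa$ unspecified. This gives consistency for a fixed network observed for a long time. It leaves open how much data a large network needs, and which patterns of dependence are harmful.

A sharper bound on the norm of the noise cannot answer these questions. Even the best such bound guarantees detection only for $\theta_n>2$, which takes four times the data needed at $\theta_n=1$. Below that level, success depends on how the signal interacts with the whole spectrum of the noise, and this spectrum changes with the excitation matrix.

### 1.1 Our Contributions

*First, we prove a comparison principle for spiked random matrices* (Theorem 3). Under white Gaussian noise, a spike of strength $\theta>1$ gives a leading eigenvector with squared overlap $1-\theta^{-2}$. We show that this value is a lower bound for every Gaussian noise with smaller covariance. No isotropy, independence or decay of correlations is assumed. The spike must be either generic or compatible with the noise in the way that DCH communities are. Without some such condition the statement is false.

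*Second, we find the exact worst case of spectral clustering over the symmetric DCH class* (Theorem 6). The leading eigenvector of the centered, symmetrized count matrix has squared overlap at least $1-\theta^{-2}$, whatever the excitation matrix. Pure self excitation attains this value. For a given total amount of excitation, dependence between node pairs is therefore never worse than repeated events on a single pair.

*Third, we show that no method has a better threshold* (Theorem 7). For two communities and any diverging number of events per node, one can beat random guessing uniformly over the class if and only if $\theta>1$. The positive result uses only counts and runs in polynomial time. The negative result allows all timestamps and unlimited computation.

### 1.2 Background Literature and Related Work

**Hawkes Block Models:** The DCH class contains the block Hawkes model (BHM) of Junuthula et al. (2019), the CHIP model of Arastuie et al. (2020), the MULCH model of Soliman et al. (2022), and the self and reciprocal excitation (SR) model of Zhao et al. (2025). Arastuie et al. and Zhao et al. prove consistency of spectral clustering, without a matching lower bound.

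**Stochastic Block Model:** With independent edges and two symmetric communities, detection is possible exactly above the Kesten–Stigum threshold (Massoulié, 2014; Mossel et al., 2015, 2018). Montanari and Sen (2016) showed that a semidefinite program approaches this threshold at large degree. Avrachenkov et al. (2020) treat temporal interactions with independent node pairs. Yuan and Qu (2021) estimate communities under dependent edges from repeated networks.

**Spiked Random Matrices:** The outlier transition was discovered by Baik et al. (2005). For the overlap formula under white noise, see Benaych-Georges and Nadakuditi (2011). Independent entries with unequal variances are studied by Pak et al. (2023), Bhattacharya et al. (2026), and Ferreira and Metz (2026).

The closest work is Bandeira et al. (2024). They reduce the largest eigenvalue under general Gaussian noise to a variational formula of Lehner (1999). They solve the resulting problem for isotropic noise, meaning $\mathbb EW^2=I$, and for a model with a block variance profile. They also note that no simple description should be expected in the general anisotropic case. Kunisky (2026) develops the isotropic theory further. DCH noise need not be isotropic. Our contribution is a sharp inequality for the variational problem that holds for all dominated covariances at once.

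**Techniques:** One step of our key lemma adapts a degree inequality for graphs due to Das (2004). The passage from eigenvalues to overlaps by convexity follows Bandeira et al. (2024). The combination of Grothendieck's inequality and Lindeberg's method for sparse networks follows Guédon and Vershynin (2016) and Montanari and Sen (2016). The rounding step is that of Nesterov (1998).

## 2. Symmetric Dependent Community Hawkes (DCH) Models

Node $i$ has a label $z_i\in\{1,\dots,K\}$. Community $a$ has size $n_a$ and indicator vector $\mathbf 1_a$. We index ordered node pairs, including self-loops, by $e=(i,j)$. The *block pair* of $e$ is the unordered pair $\{z_i,z_j\}$. We observe on $[0,T]$ the stationary Hawkes process with intensities

$$
\lambda_e(t)=\mu_e+\sum_f\Gamma_{ef}\int_{(-\infty,t)}\beta_{ef}\exp\{-\beta_{ef}(t-u)\}\,dN_f(u).
$$

### 2.1 The Block-diagonal Excitation Matrix

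Fix $K\ge2$ and $\gamma\in[0,1)$. The duration $T$ and the rates $v_1>v_2>0$ may depend on $n$. Let $\mathcal D_n$ be the class of all $(z,\mu,\Gamma,\beta)$ with the following properties.

1. $|n_a-n/K|\le n^{2/3}$ for every $a$.
2. $\Gamma_{ef}\ge0$, and $\Gamma_{ef}=0$ unless $e$ and $f$ have the same block pair.
3. There are $\gamma_1,\gamma_2\in[0,\gamma]$ such that row $e$ and column $e$ of $\Gamma$ both sum to $\gamma_k$, and $\mu_e=(1-\gamma_k)v_k$. Here $k=1$ if $e$ lies within a community and $k=2$ otherwise.

The decay rates $\beta_{ef}>0$ are unrestricted. The stationary event rates are $v_1$ and $v_2$. Let $d=nTv_1$. Throughout, we assume

$$
n\to\infty,\qquad d\to\infty,\qquad \theta_n\to\theta\in[0,\infty). \tag{2}
$$

Then $(1-v_2/v_1)^2=O(1/d)$, so $d$ is asymptotically the mean number of events sent by a node. There is no separate condition on $T$.

### 2.2 Examples of DCH Models

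In CHIP, $\Gamma$ is diagonal. In SR, the pair $(i,j)$ excites itself and $(j,i)$. In MULCH, it also excites other pairs that contain $i$ or $j$. In the BHM, excitation is spread uniformly over an ordered block pair. With symmetric parameters all four belong to $\mathcal D_n$. Where a model omits self-loops, we add them as independent self-exciting processes.

The class is much larger than these examples. Each block of $\Gamma$ may be $\gamma_k$ times any doubly stochastic matrix. The dependence may connect disjoint node pairs, treat nodes of one community very differently, and be chosen with knowledge of the labels.

## 3. Spectral Clustering in the DCH Models

Let $N_{ij}$ be the number of events from $i$ to $j$ in $[0,T]$, and let $J=\mathbf 1\mathbf 1^T$. Define

$$
A=N+N^T-\frac{2\,\mathbf 1^TN\mathbf 1}{n^2}J,\qquad P=\sum_{a=1}^K\frac{\mathbf 1_a\mathbf 1_a^T}{n_a}-\frac Jn. \tag{3}
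$$

The matrix $P$ projects onto the vectors that are constant on communities and sum to zero. For two equal communities and a unit vector $u$, $\|Pu\|^2$ is the squared cosine between $u$ and the $\pm1$ label vector.

> **Algorithm 1: Spectral Clustering on the Symmetrized Count Matrix**
>
> **Input:** Count matrix $N$; level $L\in[1,\infty]$.
>
> 1. Compute a maximizer $\hat U$ of $\operatorname{Tr}(AU)$ over $\mathcal U_L=\{U\succeq0:\operatorname{Tr}U=1,\ U_{ii}\le L/n\text{ for all }i\}$. For $L=\infty$, take $\hat U=\hat u\hat u^T$, where $\hat u$ is a unit leading eigenvector of $A$.
> 2. To obtain labels when $L<\infty$, draw a centered Gaussian vector $g$ with unit variances and covariances $n\hat U_{ij}/L$ for $i\ne j$. Set $\hat z_i=1$ if $g_i>0$, and $\hat z_i=2$ otherwise.

For a matrix $H$, we write $\|H\|$ for the spectral norm, $\|H\|_F$ for the Frobenius norm, and $|H|=\sum_{ij}|H_{ij}|$. A leading eigenvector is one for the largest eigenvalue $\lambda_{\max}$. We put $h(\theta)=\theta+1/\theta$.

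### 3.1 A Comparison Principle for Dependent Gaussian Noise

Let $W$ be a real symmetric $n\times n$ matrix with centered, jointly Gaussian entries. Assume only that

$$
\operatorname{Var}\operatorname{Tr}(BW)\le\frac{2\|B\|_F^2}{n+1}\quad\text{for all symmetric }B. \tag{4}
$$

Equality for all $B$ defines white noise, that is, the Gaussian orthogonal ensemble (GOE). Define

$$
S[M]=\mathbb E[WMW],\qquad\varphi(M)=\frac{\operatorname{Tr}M+\|M\|}{n+1}.
$$

Taking $B=(ub^T+bu^T)/2$ in (4) gives $S[bb^T]\preceq(\|b\|^2I+bb^T)/(n+1)$. Hence

$$
0\preceq S[M]\preceq\varphi(M)I\quad\text{for all }M\succeq0. \tag{5}
$$

On positive semidefinite matrices, $\varphi$ is monotone and sublinear, and $\varphi(I)=1$. For symmetric $B$, let

$$
\Lambda(B)=\inf_{M\succ0}\lambda_{\max}\big(B+M^{-1}+S[M]\big).
$$

By convexity, the infimum is the same over real and complex $M$. Taking $M=I$ gives $\Lambda(B)\le\|B\|+2$. We use two published results, specialized to (4).

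**Proposition 1** (Lehner, 1999; Bandeira et al., 2024, Corollary 2.3 and equation (1.6))**.** *Under (4), for every deterministic symmetric $B$ and a universal constant $C$,*
$$\mathbb E|\lambda_{\max}(B+W)-\Lambda(B)|\le Cn^{-1/4}(\log n)^{3/4}.$$

**Proposition 2** (Brailovskaya and van Handel, 2024, Corollary 2.6)**.** *Let $X$ be a finite sum of independent centered symmetric matrices, each of norm at most $R$. Suppose the Gaussian matrix $W$ with the same covariance satisfies (4). For every deterministic symmetric $B$, with probability at least $1-1/n$,*
$$|\lambda_{\max}(B+X)-\mathbb E\lambda_{\max}(B+W)|\le C\Big(\sqrt{(\log n)/n}+(R\log^2n)^{1/3}+R\log n\Big).$$

Our comparison principle is the following.

**Theorem 3.** *Let $W=W_n$ satisfy (4). Suppose that one of the following holds.*

*(i) $P=xx^T$, where $x$ is independent of $W$ and uniform on the unit sphere or on $\{\pm n^{-1/2}\}^n$.*

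*(ii) $P$ is the projection in (3), with $n_a/n\to1/K$ for all $a$. All covariances $\operatorname{Cov}(W_{ij},W_{kl})$ are nonnegative, and they vanish unless $\{z_i,z_j\}=\{z_k,z_l\}$.*

*Then for fixed $1<\theta'<\theta$, almost surely in case (i),*

$$
\Lambda(\theta P)-\Lambda(\theta'P)\ge h(\theta)-h(\theta')-o(1). \tag{6}
$$

*Every unit leading eigenvector $u$ of $\theta P+W$ satisfies*
$$\|Pu\|^2\ge1-\theta^{-2}-o_P(1).$$

The proof is in Appendix A.2. Both bounds are equalities for the GOE. Two examples show that the theorem does not follow merely from $W$ being less noisy than the GOE.

First, let $W=(I-P)W_0(I-P)$ with $W_0$ from the GOE. This matrix satisfies (4), yet the leading eigenvector is orthogonal to the signal for all $\theta<2$. Some relation between $P$ and $W$ is therefore needed.

Second, keep only the first row and column of $W_0$, and take $P$ as in (i). The remaining noise has rank two and norm tending to $1$. Almost all of the noise is gone, yet the threshold is still exactly $\theta=1$. The proof must be sharp both for this star-shaped noise and for white noise.

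The core of the proof is a deterministic inequality for the matrix Dyson equation. In it, $G$ plays the role of the resolvent $(wI-W)^{-1}$, and $D=-dG/dw$.

**Lemma 4.** *Let $S$ be a linear map on symmetric matrices that satisfies (5). Let $w\in\mathbb R$, $G\succ0$ and $D\succeq0$ satisfy*

$$
G^{-1}=wI-S[G],\qquad D=G^2+GS[D]G. \tag{7}
$$

*Let $x$ be a unit vector, and suppose $p:=\max\{\varphi(G),x^TGx\}<1$. Then*
$$\max\{\varphi(D),\,x^TDx\}\le\frac{p^2}{1-p^2}.$$

The proof is in Appendix A.1. The matrices in (7) need not commute. However, a basis adapted to the pair $(G,D)$ turns (7) into equations on a weighted graph, where a maximum principle applies.

### 3.2 Results for General Excitation Matrices

Define the noise scale and the normalized noise by

$$
s^2=\frac{Tv_1}{(1-\gamma)^2},\qquad X=\frac{N+N^T-\mathbb E(N+N^T)}{s\sqrt{2(n+1)}}.
$$

The next lemma shows that the DCH assumptions supply the hypotheses of Theorem 3. Equal row and column sums give (4), and the block-diagonal structure gives condition (ii).

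**Lemma 5.** *For any sequence of models in $\mathcal D_n$, $X$ is a centered compound Poisson matrix with a finite jump measure $\nu$, and the following hold.*

*(a) The covariance of $X$ satisfies (4) and condition (ii) of Theorem 3. Also, $\sum_{k,l}\operatorname{Cov}(X_{ij},X_{kl})\le2/n$ for all $i,j$.*

*(b) Let $\kappa$ be the total size of a Galton–Watson tree with Poisson$(\gamma)$ offspring, which has exponential tails. For $j\in\{2,3\}$ and $\ell\ge0$,*
$$\int|Z|^j\,1\{|Z|>\ell\sqrt{2/d}\}\,d\nu(Z)\le nd\,(2/d)^{j/2}\,\mathbb E[\kappa^j1\{\kappa>\ell\}].$$

*(c) $A/(s\sqrt{2(n+1)})=\theta P+X+o_P(1)$ in spectral norm.*

The proof is in Appendix B.2. We can now state the main result for networks.

**Theorem 6.** *Assume (2) with $\theta>1$, and take any sequence of models in $\mathcal D_n$.*

*(a) If $d/\log^6n\to\infty$, the leading eigenvector of $A$ satisfies*
$$\|P\hat u\|^2\ge1-\theta^{-2}-o_P(1).$$

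*(b) The bound in (a) is attained. If also $\Gamma=\gamma I$, with a common decay rate $\beta$ such that $\beta T\to\infty$, then $\|P\hat u\|^2\to1-\theta^{-2}$ in probability.*

*(c) Let $d\to\infty$ at any rate. For each $\varepsilon>0$ there is $L_0=L_0(\varepsilon,\theta,K)$ such that, for every fixed finite $L\ge L_0$, Algorithm 1 gives $\operatorname{Tr}(P\hat U)\ge1-\theta^{-2}-\varepsilon$ with probability tending to one.*

The proof is in Appendix A.3. Since the sequence of models is arbitrary, (a) and (c) hold uniformly over $\mathcal D_n$. The algorithm never estimates $\Gamma$.

### 3.3 Results for Specific DCH Models: CHIP, SR, BHM and MULCH

Take $\gamma_1=\gamma_2=\gamma$, a common decay rate with $\beta T\to\infty$, and $d/\log^6n\to\infty$. CHIP is a worst case by Theorem 6(b). So is SR, because $N+N^T$ has the same law in the two models.

In the BHM, the covariance of $N$ is that of independent Poisson counts plus a term supported on block-constant matrices. That term contributes $o_P(1)$ to the norm of the normalized Gaussian noise. The proof of Theorem 6(b) then gives the larger overlap $1-(1-\gamma)^2\theta^{-2}$, as if there were no excitation.

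Models with the same means and the same total excitation can thus behave differently. Theorem 6 shows that no choice of the six MULCH excitation types, and no other admissible matrix, does worse than CHIP.

## 4. The Minimax Detection Threshold

Let $r=\min_\Pi n^{-1}\sum_i1\{z_i\ne\Pi(\hat z_i)\}$ be the misclustering rate, where $\Pi$ ranges over permutations of the labels. Define

$$
\mathcal R_n=\inf_{\hat z}\ \sup_{\mathcal D_n}\ \mathbb E\,r .
$$

The infimum is over all randomized estimators that use the timestamped events and know $K,T,v_1,v_2,\gamma$. Random guessing gives $1-1/K+o(1)$.

**Theorem 7.** *Assume (2).*

*(a) If $\theta>1$, then $\limsup\mathcal R_n<1-1/K$. Algorithm 1 with a sufficiently large fixed $L$ achieves this strict inequality.*

*(b) If $K=2$ and $\theta\le1$, then $\mathcal R_n\to1/2$.*

The proof is in Appendix A.4. For two communities, the critical observation time is therefore

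$$
T^*=\frac{2v_1}{n(1-\gamma)^2(v_1-v_2)^2}.
$$

This is exactly $(1-\gamma)^{-2}$ times the critical time for Poisson events with the same rates. The least favorable model is a CHIP model in which the between-community intensity is a constant multiple of the within-community intensity, as a function of the history. The likelihood ratio then depends essentially on the count alone, which is why timestamps do not help.

## 5. Conclusion

Over the symmetric DCH class, the worst-case effect of excitation on the leading eigenvector is to multiply the signal-to-noise ratio by $(1-\gamma)^2$. This worst case occurs already with independent node pairs. For two communities, the resulting threshold is optimal among all estimators. The underlying comparison principle does not involve Hawkes processes and applies to any Gaussian noise satisfying (4).

Our results concern balanced communities with two event rates, fixed $K$ and $\gamma$, and a diverging number of events per node. They apply to the symmetrized count matrix, rather than to the concatenated singular vectors used by Zhao et al. (2025). We do not determine the minimax threshold for $K\ge3$ or for bounded $d$.

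## Appendix A. Proof of Main Results

### A.1 Proof of Lemma 4

By (5), $0\preceq S[G]\preceq pI$. The first equation in (7) gives $w>0$ and $G\succeq I/w$. Thus $p\ge\varphi(G)\ge1/w$, so $w>1>p$, and

$$
\frac1wI\preceq G\preceq\frac1{w-p}I. \tag{8}
$$

Since $p\le\|G\|\le1/(w-p)$, the number $\epsilon=p+1/p-w$ is nonnegative.

**Step 1: reduction to a weighted graph.** Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $G^{-1/2}DG^{-1/2}$, with eigenvalues $y_i$. Put $b_i=G^{1/2}e_i$ and $g_i=\|b_i\|^2$. Then

$$
G=\sum_ib_ib_i^T,\qquad D=\sum_iy_ib_ib_i^T,\qquad b_i^TG^{-1}b_i=1,\qquad b_i^TG^{-1}DG^{-1}b_i=y_i .
$$

Define weights and degrees by

$$
a_{ij}=\frac{b_i^TS[b_jb_j^T]b_i}{g_i}\ge0,\qquad\delta_i=\sum_ja_{ij}=\frac{b_i^TS[G]b_i}{g_i}\in[0,p].
$$

Write the second equation in (7) as $G^{-1}DG^{-1}=I+S[D]$. Evaluating both equations as quadratic forms at $b_i$ gives

$$
\delta_i=w-\frac1{g_i},\qquad(w-\delta_i)y_i=1+\sum_ja_{ij}y_j. \tag{9}
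$$

**Step 2: a degree inequality.** Let $F=\sum_j\delta_jb_jb_j^T\succeq0$. By (9), $\operatorname{Tr}F=w\operatorname{Tr}G-n$. Since $g_j\le\|G\|$, we also have $\|F\|\le\|G\|\max_j\delta_j\le w\|G\|-1$. Therefore

$$
\varphi(F)\le w\varphi(G)-1\le wp-1 .
$$

The sum $\sum_ja_{ij}\delta_j$ equals $b_i^TS[F]b_i/g_i$, so it is at most $wp-1$ by (5). It is also at most $p\delta_i$. Averaging these two bounds with weights $\delta_i/p$ and $1-\delta_i/p$ gives

$$
\sum_ja_{ij}\delta_j\le\delta_i\Big(w-\delta_i+p-\frac1p\Big). \tag{10}
$$

**Step 3: a maximum principle.** If $\delta_i=0$, then $y_i=1/w$ by (9). Hence there is a smallest $c\ge0$ such that $y_i\le1/w+c\delta_i$ for all $i$. If $c>0$, equality holds at some $i$ with $\delta_i>0$. At that index, (9) and (10) give

$$
(w-\delta_i)\Big(\frac1w+c\delta_i\Big)\le1+\frac{\delta_i}w+c\delta_i\Big(w-\delta_i+p-\frac1p\Big).
$$

This simplifies to $c(1/p-p)\le2/w$, which also holds if $c=0$. Now $D\preceq G/w+cF$ and $wp-1=p^2-\epsilon p$. Using $1+p^2=p(w+\epsilon)$, we obtain

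$$
\varphi(D)\le\frac pw+\frac{2p(p^2-\epsilon p)}{w(1-p^2)}=\frac{p^2}{1-p^2}\Big(1-\frac\epsilon w\Big). \tag{11}
$$

This proves the first bound.

**Step 4: the direction $x$.** By (8), $(G-I/w)(G-I/(w-p))\preceq0$. Since $x^TGx\le p$,

$$
x^TG^2x\le\frac{(2w-p)p-1}{w(w-p)}=\frac{p^2(1-\epsilon/w)}{1-\epsilon p}.
$$

By (7), (5) and (11),

$$
x^TDx\le(1+\varphi(D))\,x^TG^2x\le\frac{p^2}{1-p^2}\cdot\frac{(1-p^2\epsilon/w)(1-\epsilon/w)}{1-\epsilon p}.
$$

The last numerator equals $1-\epsilon p-(\epsilon^2p/w)(1-p/w)$. This is at most $1-\epsilon p$, which equals $p(w-p)>0$. ∎

### A.2 Proof of Theorem 3

We use the following lemma, proved in Appendix B.3.

**Lemma 8.** *Under (5), there are $w_0\ge1$ and a smooth family $G(w)\succ0$, $w>w_0$, with the following properties.*

*(a) $G(w)$ and $D(w)=-G'(w)$ solve (7), and $D(w)\succ0$.*

*(b) $m(w)=\varphi(G(w))$ decreases strictly from $1$ to $0$, and $\|G(w)\|\le1/(1-m(w))$.*

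*(c) $G(w)$ is the increasing limit of the iterates $G^{(0)}=0$, $G^{(k+1)}=(wI-S[G^{(k)}])^{-1}$.*

Let $q(w)=\|PG(w)P\|$. This function is locally Lipschitz and decreases strictly to $0$. Let $k_0$ be the rank of $P$, which is $1$ or $K-1$.

**Step 1: comparison of $q$ with $m$.** We claim that

$$
\eta_n:=\sup_{w>w_0}\big(m(w)-q(w)\big)_+\to0. \tag{12}
$$

For $p\in(0,1)$, let $G_p$ be the value of $G$ at the point where $m=p$. Both $m$ and $q$ are monotone. By a finite grid argument, it suffices to show that $\liminf_n\|PG_pP\|\ge p$ for every rational $p$. Note that $\|G_p\|\le1/(1-p)$, so $\operatorname{Tr}G_p/n\to p$.

In case (i), $x^TG_px$ has mean $\operatorname{Tr}G_p/n$. A deviation of any fixed size has exponentially small probability, by concentration on the sphere or the Hanson–Wright inequality. The Borel–Cantelli lemma gives (12) almost surely. We condition on the spikes from now on.

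In case (ii), let $\mathcal C$ be the set of matrices whose entries are nonnegative and vanish when $z_i\ne z_j$. It is closed under sums, products and limits. We have

$$
S[M]_{ik}=\sum_{j,l}\operatorname{Cov}(W_{ij},W_{lk})M_{jl}.
$$

For $M\in\mathcal C$ every term is nonnegative. A nonzero term requires $z_j=z_l$ and $\{z_i,z_j\}=\{z_l,z_k\}$, and hence $z_i=z_k$. So $S$ preserves $\mathcal C$. Expanding each inverse in Lemma 8(c) as a Neumann series shows that $G_p\in\mathcal C$. Consequently,

$$
(K-1)\|PG_pP\|\ge\operatorname{Tr}(PG_p)=\sum_a\Big(\frac1{n_a}-\frac1n\Big)\mathbf 1_a^TG_p\mathbf 1_a\ge(K-1-o(1))\frac{\operatorname{Tr}G_p}n.
$$

This proves (12).

**Step 2: location of the outlier.** By (12), for fixed $\theta>1$ and large $n$ there is a unique $w=w(\theta)>w_0$ with $q(w)=1/\theta$. Since $q(w)=\|G(w)^{1/2}PG(w)^{1/2}\|$, the matrix $G(w)^{-1}-\theta P$ is positive semidefinite and singular. We show that

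$$
w(\theta)\le\Lambda(\theta P)\le w(\theta)+(k_0+2)n^{-1/2}. \tag{13}
$$

Suppose some $M\succ0$ satisfies $\theta P+M^{-1}+S[M]\preceq wI$. Induction gives $G^{(k)}\preceq M$ for all $k$, so $G(w)\preceq M$. Then
$$\theta P+M^{-1}\preceq wI-S[G(w)]=G(w)^{-1},$$
which contradicts singularity. This proves the lower bound.

For the upper bound, let $w'=w+n^{-1/2}$. By (7) and the monotonicity of $G$,
$$G(w')^{-1}-\theta P\succeq G(w')^{-1}-G(w)^{-1}\succeq n^{-1/2}I.$$
Take $M=(G(w')^{-1}-\theta P)^{-1}$. Then $M-G(w')$ is positive semidefinite, with rank at most $k_0$ and norm at most $\sqrt n$. By (5),

$$
\theta P+M^{-1}+S[M]=w'I+S[M-G(w')]\preceq\big(w'+(k_0+1)n^{-1/2}\big)I.
$$

**Step 3: speed of the outlier.** Let $w\in[w(\theta'),w(\theta)]$ be a point where $q$ is differentiable. Choose a unit vector $x$ in the range of $P$ with $x^TG(w)x=q(w)$. The function $x^TG(\cdot)x$ touches $q$ from below at $w$, so $-q'(w)=x^TD(w)x$.

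For large $n$ we have $\max\{m(w),q(w)\}\le q(w)+\eta_n\le1/\theta'+\eta_n<1$. Since $h'(p)=-(1-p^2)/p^2$, Lemma 4 gives

$$
\frac d{dw}\,h\big(q(w)+\eta_n\big)\le1 .
$$

Integrating,
$$w(\theta)-w(\theta')\ge h(1/\theta+\eta_n)-h(1/\theta'+\eta_n).$$
Together with (13) and $h(1/\theta)=h(\theta)$, this proves (6).

**Step 4: the eigenvector.** Using $u$ as a test vector for $\theta'P+W$ gives

$$
(\theta-\theta')\|Pu\|^2\ge\lambda_{\max}(\theta P+W)-\lambda_{\max}(\theta'P+W). \tag{14}
$$

By Proposition 1 and (6), $\|Pu\|^2\ge1-1/(\theta\theta')-o_P(1)$. Let $\theta'\uparrow\theta$. ∎

### A.3 Proof of Theorem 6

Let $W$ be the centered Gaussian matrix with the covariance of $X$. By Lemma 5(a), Theorem 3 applies to $W$.

**Part (a).** Put $\ell=C_0\log n$. Split $X=X'+X''$ into independent centered parts, where $X''$ collects the jumps with $|Z|>\ell\sqrt{2/d}$. Split $W=W'+W''$ into independent Gaussian parts with the corresponding covariances. By Lemma 5(b), for $C_0$ large enough,

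$$
\mathbb E\|X''\|_F^2=\mathbb E\|W''\|_F^2\le2n\,\mathbb E[\kappa^21\{\kappa>\ell\}]\to0 .
$$

Replace the Poisson number of jumps in $X'$ by a binomial number with $k$ trials and the same mean. The result is a sum of $k$ independent centered matrices of norm at most $R=2\ell\sqrt{2/d}$. Its covariance is dominated by that of $X'$. As $k\to\infty$, its law and covariance converge to those of $X'$. Proposition 2 therefore applies to $X'$ and $W'$.

The assumption $d/\log^6n\to\infty$ gives $R\log^2n\to0$. With Proposition 1, we obtain

$$
\lambda_{\max}(\theta'P+X)=\Lambda(\theta'P)+o_P(1)\quad\text{for every fixed }\theta'. \tag{15}
$$

By Lemma 5(c), $\hat u$ maximizes the quadratic form of $\theta P+X$ on the unit sphere up to $o_P(1)$. As in (14),

$$
(\theta-\theta')\|P\hat u\|^2\ge\Lambda(\theta P)-\Lambda(\theta'P)-o_P(1)\quad\text{for every fixed }\theta'. \tag{16}
$$

Apply (6) and let $\theta'\uparrow\theta$.

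**Part (b).** The counts are independent, with variances $Tv_k(1-\gamma)^{-2}\{1+O(1/(\beta T))\}$ (Hawkes, 1971). These are $(1-o(1))s^2$. Thus $W$ becomes a GOE matrix after adding an independent symmetric Gaussian matrix with independent entries of variance $o(1/n)$. The added matrix has norm $o_P(1)$.

The classical outlier formula (Benaych-Georges and Nadakuditi, 2011) now gives $\Lambda(\theta'P)\to h(\theta')$ for all $\theta'>1$. Use (16) with $\theta'>\theta$ and let $\theta'\downarrow\theta$. This gives the matching upper bound.

**Part (c).** For a symmetric matrix $H$, define

$$
Q(H)=\frac1n\max_{\xi\in[-1,1]^n}\xi^TH\xi,\qquad\|H\|_\square=\frac1n\max_{\xi,\zeta\in\{\pm1\}^n}\xi^TH\zeta,\qquad V_L(H)=\max_{U\in\mathcal U_L}\operatorname{Tr}(HU).
$$

Note that $Q\ge0$. The next two lemmas are proved in Appendices B.4 and B.5.

**Lemma 9.** *For deterministic symmetric $B$ with $\|B\|=O(1)$, we have $\|B+X\|_\square=O_P(1)$ and $Q(B+X)=\mathbb EQ(B+W)+o_P(1)$.*

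**Lemma 10.** *For each $\delta>0$ there is $L_1=L_1(\delta,\theta,K)$ with the following property. For large $n$, with probability at least $1/2$, a unit leading eigenvector of $\theta P+W$ is within Euclidean distance $\delta$ of a vector $y$ with $\max_i|y_i|\le L_1/\sqrt n$.*

*Upper bound on the optimal value.* Fix $\theta'\geq0$ and $L<\infty$. Put $H=\theta'P+X-\Lambda(\theta'P)I$, and let $\tilde H$ be the same matrix with $W$ in place of $X$. Since $Q(\tilde H)\le\lambda_{\max}(\tilde H)_+$, Proposition 1 and Lemma 9 give

$$
Q(H)=o_P(1). \tag{17}
$$

Let $U\in\mathcal U_L$ and $g\sim\mathcal N(0,nU/L)$, so that each $g_i$ has variance at most $1$. Let $\bar g_i$ be $g_i$ clipped to $[-b,b]$. The $L^2$ norms of $g_i-\bar g_i$ and $g_i+\bar g_i$ are at most $\sqrt3/b$ and $2$. We have
$$g^THg=\bar g^TH\bar g+(g-\bar g)^TH(g+\bar g).$$
Grothendieck's inequality (Proposition 11(a)) therefore yields

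$$
\operatorname{Tr}(HU)=\frac Ln\,\mathbb E_g[g^THg]\le Lb^2Q(H)+\frac{7L}b\|H\|_\square .
$$

The right side does not depend on $U$. Letting $n\to\infty$ and then $b\to\infty$ gives

$$
V_L(\theta'P+X)\le\Lambda(\theta'P)+o_P(1). \tag{18}
$$

*Lower bound on the optimal value.* Now define $H$ and $\tilde H$ with $\theta'=\theta$, and fix $\varepsilon'\in(0,1)$. By Proposition 1, $\lambda_{\max}(\tilde H)=o_P(1)$, and $\|\tilde H\|\le2\theta+5$ with probability tending to one.

Apply Lemma 10 with $\delta$ small in terms of $\varepsilon'$ and $\theta$. For large $n$, with probability at least $1/3$, it gives a vector $y$ with $y^T(\tilde H+\varepsilon'I)y\ge\varepsilon'/2$. Hence $\mathbb EQ(\tilde H+\varepsilon'I)\ge\varepsilon'/(6L_1^2)$. By Lemma 9, with probability tending to one, some $\xi\in[-1,1]^n$ satisfies

$$
\xi^TH\xi+\varepsilon'\|\xi\|^2\ge\frac{n\varepsilon'}{7L_1^2}.
$$

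By (17), we then also have $\|\xi\|^2\ge n/(8L_1^2)$ with probability tending to one. So $\xi\xi^T/\|\xi\|^2\in\mathcal U_L$ whenever $L\ge8L_1^2$, and

$$
V_L(\theta P+X)\ge\Lambda(\theta P)-\varepsilon'. \tag{19}
$$

*The overlap.* By Lemma 5(c), $\hat U$ is optimal for $\theta P+X$ up to $o_P(1)$. For $1<\theta'<\theta$, (18), (19) and (6) give

$$
(\theta-\theta')\operatorname{Tr}(P\hat U)\ge V_L(\theta P+X)-V_L(\theta'P+X)-o_P(1)\ge h(\theta)-h(\theta')-\varepsilon'-o_P(1).
$$

Choose $\theta'$ with $1/(\theta\theta')\le\theta^{-2}+\varepsilon/3$, and then $\varepsilon'\le\varepsilon(\theta-\theta')/3$. ∎

### A.4 Proof of Theorem 7

**Part (a).** Take $\varepsilon=(1-\theta^{-2})/2$ and $L$ as in Theorem 6(c). The covariance matrix $\Sigma$ in Algorithm 1 is $n\hat U/L$ plus a nonnegative diagonal matrix. Let $\hat x_i=\operatorname{sign}(g_i)$. With $\arcsin$ applied entrywise, the Schur product theorem gives

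$$
\mathbb E[\hat x\hat x^T\mid\hat U]=\frac2\pi\arcsin\Sigma\succeq\frac2\pi\Sigma\succeq\frac{2n}{\pi L}\hat U .
$$

Let $f_a$ be the fraction of community $a$ that receives label $1$, and let $\Delta=\max_af_a-\min_af_a$. Then $\|P\hat x\|^2/n$ is the variance of $2f_a-1$ under the weights $n_a/n$, so it is at most $\Delta^2\le\Delta$.

Match label $1$ to a community with the largest $f_a$, and label $2$ to a different community with the smallest. This gives $1-r\ge(1+\Delta)/K-o(1)$. Therefore, uniformly over $\mathcal D_n$,

$$
\mathbb E\,r\le1-\frac1K-\frac{1-\theta^{-2}}{\pi KL}+o(1).
$$

**Part (b).** Draw the labels independently and uniformly. They satisfy the size condition with probability tending to one. Put

$$
\mu=(1-\gamma)v_1,\qquad c=\frac{v_2}{(1-\gamma)v_1+\gamma v_2}\in(0,1).
$$

Consider the CHIP model with baseline and self excitation $(\mu,\gamma)$ within communities and $(c\mu,c\gamma)$ between them. Its stationary rates are $v_1$ and $v_2$, so it lies in $\mathcal D_n$ whenever the size condition holds.

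Choose a common decay rate with $\beta T/\log(nd)\to\infty$. Then choose $\tau=o(T)$ such that $nd\,e^{-\beta(1-\gamma)\tau}\to0$. With self excitation $\alpha$, the descendants of an event have mean intensity $\alpha\beta e^{-\beta(1-\alpha)u}$ at lag $u$. So cascades that begin before $-\tau$ contribute at most $nd\,e^{-\beta(1-\gamma)\tau}$ events to $[0,T]$ in expectation. Up to $o(1)$ in total variation, we may start every process empty at time $-\tau$. We also reveal the events in $[-\tau,0)$, which can only help the estimator.

Let $\lambda(t)=\mu+\gamma\beta\int_{[-\tau,t)}e^{-\beta(t-u)}dN(u)$. Let $\mathbb P_a$ be the law of the process with intensity $a\lambda(t)$. Its density with respect to a unit Poisson process is

$$
p_a=\exp\Big(T+\tau-a\int_{-\tau}^T\lambda\Big)\prod_{\text{events }t_k}a\lambda(t_k).
$$

Hence $\sqrt{p_1p_c}=p_{\sqrt c}\exp\{-\tfrac12(1-\sqrt c)^2\int\lambda\}$. Also, $\mathbb E_{\sqrt c}\lambda(t)\le\mu/(1-\sqrt c\,\gamma)\le v_1$. Using $1-e^{-u}\le u$,

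$$
\int(\sqrt{p_1}-\sqrt{p_c})^2\le(1-\sqrt c)^2v_1(T+\tau).
$$

An unordered node pair carries two independent such processes, and squared Hellinger distance is subadditive over products. Moreover, $1-c=(1+o(1))(1-\gamma)(v_1-v_2)/v_1$. The squared Hellinger distance between the two possible laws of a pair's data is therefore at most

$$
2(1-\sqrt c)^2v_1(T+\tau)=(1+o(1))\frac{T(1-\gamma)^2(v_1-v_2)^2}{2v_1}=\frac{\theta^2+o(1)}n .
$$

Self-loops carry no information about the labels. In an Erdős–Rényi graph with edge probability at most $(1+o(1))/n$, two given vertices are connected with probability $o(1)$. Proposition 11(c) thus gives $I(z_1;z_2\mid\text{data})\to0$.

Encode the labels as $x_i=\pm1$. By symmetry each $x_i$ is uniform given the data, so Pinsker's inequality gives $\mathbb E|\mathbb E[x_1x_2\mid\text{data}]|\to0$. For any estimator $\hat x\in\{\pm1\}^n$,

$$
\mathbb E\Big(\frac{\hat x^Tx}n\Big)^2\le\frac1n+\mathbb E\big|\mathbb E[x_1x_2\mid\text{data}]\big|\to0 .
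$$

Since $r=(1-|\hat x^Tx|/n)/2$, the claim follows. ∎

## Appendix B. Proofs of Other Results

### B.1 Additional Propositions

**Proposition 11.**

*(a) (Grothendieck's inequality.) For a real $n\times n$ matrix $H$ and vectors $a_i,b_j$ in the unit ball of a real Hilbert space, $\sum_{ij}H_{ij}\langle a_i,b_j\rangle\le2n\|H\|_\square$.*

*(b) (Poisson Poincaré inequality; see Last and Penrose, 2017.) If $X$ is a centered compound Poisson variable with jump measure $\nu$ and $\mathbb Ef(X)^2<\infty$, then $\operatorname{Var}f(X)\le\int\mathbb E(f(X+Z)-f(X))^2\,d\nu(Z)$.*

*(c) (Polyanskiy and Wu, 2018, Theorem 2 and Appendix A.) Let $z_1,\dots,z_n$ be independent uniform bits. Given the bits, observe independently for each $i<j$ a variable with density $p$ if $z_i=z_j$ and $p'$ otherwise. Suppose $\int(\sqrt p-\sqrt{p'})^2\le\eta\le1$. Then $I(z_1;z_2\mid\text{data})$ is at most $\log2$ times the probability that $1$ and $2$ are connected in the Erdős–Rényi graph with edge probability $\eta$.*

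The cited form of (c) uses the contraction coefficient
$$\sup_{0<b<1}b(1-b)\int\frac{(p-p')^2}{bp+(1-b)p'}.$$
This is at most $\eta$, because $b(1-b)(\sqrt p+\sqrt{p'})^2\le bp+(1-b)p'$ by the Cauchy–Schwarz inequality.

### B.2 Proof of Lemma 5

We use the cluster representation of Hawkes and Oakes (1974). Cascades begin on pair $f$ at rate $\mu_f$, at all real times. Each event on $f$ has a Poisson$(\Gamma_{ef})$ number of children on $e$. Let $Y$ be the matrix that counts the events of one cascade inside $[0,T]$. Then $N$ is the sum of a Poisson process of nonzero matrices $Y$, whose intensity measure we call $\nu_0$. Each $Y$ is supported on one block pair.

Consider a block pair with total excitation $\gamma_k$. Because the column sums are equal, the family tree of a cascade is a Galton–Watson tree with Poisson$(\gamma_k)$ offspring. Let $\kappa_k$ be its size. Given the tree, the node pairs evolve down each branch as a Markov chain with kernel $\Gamma/\gamma_k$. (If $\gamma_k=0$, the tree is a single vertex.)

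Because the row sums are also equal, this kernel is doubly stochastic. So for each vertex of the tree, the probability of lying on $e$, summed over the starting pairs $f$, equals one. The baseline is constant on the block pair. Finally, a given event falls in $[0,T]$ for a set of starting times of length $T$, and $|Y|\le\kappa_k$. For every nondecreasing $F\ge0$, it follows that

$$
\int Y_eF(|Y|)\,d\nu_0\le T\mu_e\,\mathbb E[\kappa_kF(\kappa_k)], \tag{20}
$$

with equality for $F=1$. We have $\mathbb E\kappa_k=(1-\gamma_k)^{-1}$ and $\mathbb E\kappa_k^2=(1-\gamma_k)^{-3}$. In particular, $\mathbb EN_e=Tv_k$ and $\nu_0$ is finite.

(a) The covariance $\operatorname{Cov}(N_e,N_f)=\int Y_eY_f\,d\nu_0$ is nonnegative and vanishes across block pairs. By (20) with $F(y)=y$, its sum over $f$ is at most $Tv_k(1-\gamma_k)^{-2}\le s^2$. The covariance matrix of the entries of $N$ therefore has norm at most $s^2$. For symmetric $B$,
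$$\operatorname{Var}\operatorname{Tr}(BX)=\frac{4\operatorname{Var}\operatorname{Tr}(BN)}{2s^2(n+1)}\le\frac{2\|B\|_F^2}{n+1}.$$
Similarly, $\sum_{k,l}\operatorname{Cov}(X_{ij},X_{kl})\le4s^2/(2s^2(n+1))\le2/n$.

(b) The jumps of $X$ are $Z=(Y+Y^T)/(s\sqrt{2(n+1)})$. Since $ns^2\ge d$, we have $|Z|\le|Y|\sqrt{2/d}$. Sum (20) over $e$ with $F(y)=y^{j-1}1\{y>\ell\}$. The claim follows because $T\sum_e\mu_e\le nd$ and $\kappa_k$ is stochastically dominated by $\kappa$.

(c) The normalized matrix $A-\mathbb EA$ is $X-(\mathbf 1^TX\mathbf 1/n^2)J$. The second term has norm $|\mathbf 1^TX\mathbf 1|/n$, which is $o_P(1)$ by (4). In spectral norm,

$$
\mathbb EA=2T(v_1-v_2)\Big(\sum_a\mathbf 1_a\mathbf 1_a^T-\sum_a\frac{n_a^2}{n^2}J\Big)=\frac{2nT(v_1-v_2)}K\,(P+o(1)).
$$

Dividing the last coefficient by $s\sqrt{2(n+1)}$ gives $\theta_n\sqrt{n/(n+1)}\to\theta$. ∎

### B.3 Proof of Lemma 8

Write $\mathcal L_G[M]=GS[M]G$. This linear map preserves the semidefinite order. Call $(w,G)$ *regular* if $G\succ0$ solves the first equation in (7), $\varphi(G)<1$, and $\mathcal L_G$ has spectral radius less than one.

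The derivative of $G\mapsto G^{-1}+S[G]$ is $M\mapsto-G^{-1}(M-\mathcal L_G[M])G^{-1}$, which is invertible at a regular pair. By the implicit function theorem, each regular pair lies on a locally unique smooth branch of regular pairs.

For $w\ge3$, the map $\Phi(M)=(wI-S[M])^{-1}$ is a contraction of $\{0\preceq M\preceq I/2\}$, and its fixed point is regular. Continue this branch to a maximal interval $(w_0,\infty)$. Differentiating gives the second equation in (7), and hence $D=\sum_{k\ge0}\mathcal L_G^k[G^2]\succ0$. This proves (a), and shows that $m$ is strictly decreasing.

As in (8), $w\ge1/m>1$ and $\|G\|\le1/(w-m)$. Thus $w_0\ge1$, $\|G\|\le1/(1-m)$, and $m\to0$ as $w\to\infty$.

Suppose that $m(w_0+)<1$. Apply Lemma 4 with $x$ an eigenvector for the smallest eigenvalue of $G$, so that $p=m$. It shows that $D$ stays bounded as $w\downarrow w_0$, with $n$ fixed. So $G$ converges monotonically to some $G_*\succ0$, and along a sequence $D$ converges to some $D_*\succeq G_*^2$. These limits solve (7) at $w_0$. Then
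$$\mathcal L_{G_*}[D_*]=D_*-G_*^2\preceq(1-c)D_*$$
for some $c>0$. Since $D_*\succ0$, the spectral radius of $\mathcal L_{G_*}$ is at most $1-c$. So $(w_0,G_*)$ is regular, which contradicts maximality. This proves (b).

On $\{0\preceq M\preceq G\}$, the map $\Phi$ is monotone and operator convex, since matrix inversion is order reversing and operator convex. The iterates from $0$ increase to a fixed point $\underline G\preceq G$. The tangent inequality at $G$ gives $\underline G\succeq G+\mathcal L_G[\underline G-G]$. Iterating, $0\preceq G-\underline G\preceq\mathcal L_G^k[G-\underline G]\to0$. This proves (c). ∎

### B.4 Proof of Lemma 9

Let $\mathcal F$ be a set of at most $e^{an}$ matrices with entries in $[-1,1]$, where $a$ is fixed. Define

$$
f(H)=\max_{F\in\mathcal F}\langle F,B+H\rangle,\qquad f_b(H)=\frac1b\log\sum_{F\in\mathcal F}e^{b\langle F,B+H\rangle}.
$$

Then $0\le f_b-f\le an/b$. The third derivative of $f_b$ in direction $Z$ is $b^2$ times a third central moment of $\langle F,Z\rangle$. Its absolute value is thus at most $8b^2|Z|^3$.

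Both $X$ and $W$ are infinitely divisible. Write each as a sum of $k$ independent identically distributed centered pieces, and exchange the pieces one at a time. The first two moments agree, so only the third-order Taylor remainders contribute. As $k\to\infty$, the total third moment of the Gaussian pieces tends to $0$, and that of the Poisson pieces tends to $\int|Z|^3d\nu$. By Lemma 5(b),

$$
|\mathbb Ef_b(X)-\mathbb Ef_b(W)|\le Cb^2\int|Z|^3d\nu\le C_\gamma b^2nd^{-1/2}.
$$

Taking $b=d^{1/6}$ gives $\mathbb Ef(X)-\mathbb Ef(W)=o(n)$. By Proposition 11(b), $\operatorname{Var}f(X)\le\int|Z|^2d\nu=O(n)$. Hence

$$
f(X)/n=\mathbb Ef(W)/n+o_P(1). \tag{21}
$$

Apply (21) to the matrices $\xi\zeta^T$ with $\xi,\zeta\in\{\pm1\}^n$. This gives $\|B+X\|_\square\le\mathbb E\|B+W\|+o_P(1)$, and the expectation is bounded by Proposition 1.

Next apply (21) to the matrices $\xi\xi^T$, with $\xi$ on a grid of mesh $1/j$ in $[-1,1]^n$. Restricting to this grid changes $Q(H)$ by at most $2\|H\|_\square/j$. Let $n\to\infty$ and then $j\to\infty$. ∎

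### B.5 Proof of Lemma 10

We first show that for all $i$, $a$ and $j\ge0$,

$$
\mathbb E\big[(W^j\mathbf 1_a)_i^4\big]\le4^j(4j-1)!!\,. \tag{22}
$$

Expand the left side as a sum over four walks of length $j$ from $i$, and apply Wick's formula. The covariances are nonnegative, so we may drop the requirement that the walks end in community $a$.

Fix a pairing of the $4j$ steps. List the steps walk by walk, and sum over their endpoints in reverse order. If a step is the later member of its pair, summing its covariance factor over its endpoint gives at most $2/n$, by Lemma 5(a). If it is the earlier member, that factor has already been removed, and the sum gives $n$. Each pairing therefore contributes at most $2^{2j}$, which proves (22).

Let $u$ be a unit leading eigenvector of $\theta P+W$, with eigenvalue $\hat w$. Put $\theta'=(1+\theta)/2$ and $c=(h(\theta)-h(\theta'))/2$. Proposition 1 applied to $\pm W$ gives $\|W\|\le\Lambda(0)+o_P(1)\le\Lambda(\theta'P)+o_P(1)$. By (6), with probability tending to one,
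$$\|W\|+c\le\hat w\le\theta+3.$$
On this event,

$$
u=\theta(\hat wI-W)^{-1}Pu=\theta\sum_{j\ge0}\hat w^{-j-1}W^jPu .
$$

The series converges geometrically, at a rate depending only on $\theta$. Let $y'$ be a partial sum within $\delta/2$ of $u$, with a number of terms depending only on $\delta$ and $\theta$.

The vector $Pu$ is a combination of the vectors $\mathbf 1_a/\sqrt{n_a}$ with coefficients in $[-1,1]$. By (22) and Markov's inequality, $\sum_i(y_i')^4\le C/n$ with probability at least $3/4-o(1)$, where $C=C(\delta,\theta,K)$. Obtain $y$ from $y'$ by setting to zero the entries that exceed $L_1/\sqrt n$ in absolute value. Then
$$\|y-y'\|^2\le\frac n{L_1^2}\sum_i(y_i')^4\le\frac C{L_1^2},$$
which is at most $\delta^2/4$ for $L_1$ large enough. ∎
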